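\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{An Exact Small-Gain Theorem for Networks of Stable Linear Agents with Order-Preserving Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of stable linear time-invariant agents that exchange sampled data asynchronously, with time-varying delays and losses, and in which every receiver holds its most recently sampled packet. We define an index $\rho_*$ from the gains of the network in weak $p$-variation norms and prove that it is the exact stability threshold. If $\rho_*<1$, solutions decay exponentially for every sampling period and every finite blackout bound $h$, and $h$ times the worst-case exponent tends to $\ln\rho_*$. If $\rho_*>1$, a periodic communication process with a small enough sampling period destabilizes the network. For a scalar loop of order $n$, the index lies between the $H_\infty$ norm and a constant multiple of $\sqrt n$ times that norm. The order $\sqrt n$ is optimal, and the classical small-gain test can underestimate the admissible gain by a factor of order $\sqrt n$. The results are applied to distributed observers for cooperative output regulation.
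\end{abstract}

\section{Introduction}

Agents that coordinate over a communication network act on data that are sampled, delayed and sometimes lost. An attractive design goal is a single algorithm that works whenever communication blackouts are bounded, however large the bound may be. Abdessameud and Tayebi \cite{AT} reached this goal for the cooperative output regulation of heterogeneous linear agents, using the small-gain framework of \cite{APT}. In their protocol, each receiver compares sequence numbers and retains only the freshest packet. Their analysis gives a sufficient condition. It does not say which networks have this robustness property, or how much is lost by the small-gain argument.

In this paper, we address both questions for the general linear interconnection
\begin{equation}\label{model}
\dot x=Ax+Bw,\qquad y=Cx,\qquad w_e(t)=y_e(\sigma_e(t)),\quad e=1,\dots,r.
\end{equation}
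Here $x$ collects the states of all agents and controllers, $y_e$ is the vector sent over link $e$, and $\sigma_e(t)$ is the sampling instant of the packet held by the receiver at time $t$. Because outdated packets are discarded, $\sigma_e$ is nondecreasing. A link can thus stretch, compress and thin out a signal, but it cannot change the order of its values.

Exact conditions are known for other classes of delays. For a stable scalar loop, stability under all constant delays is decided by the $H_\infty$ norm, boundary cases apart \cite{CL}. The small-gain condition in the peak norm is necessary when the uncertainty is an arbitrary causal contraction \cite{KP}, for asynchronous iterations that may use past values in any order \cite{CM}, and for positive systems \cite{Br}. For a system of order $n$, the peak gain can exceed the $H_\infty$ norm by a factor of order $n$ \cite{BD}, so these results leave a wide gap.

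Order-preserving links fall in this gap. A delay with derivative at most $d<1$ has $L_2$ gain at most $(1-d)^{-1/2}$, but the age of a held packet grows at rate exactly one. The criteria in \cite{KR,SF,BoP} cover fast-varying delays, and \cite{SH} takes the packet protocol into account. These are sufficient conditions that depend on a delay bound. To our knowledge, no exact condition has been given for \eqref{model} when the bound is arbitrary.

The main contribution of this paper is such a condition, for Hurwitz $A$. An order-preserving link cannot increase the $p$-variation of a signal, for any $p$, so each $p$ yields a small-gain test. Theorem~\ref{main} shows that these tests, iterated and optimized over $p$, lose nothing. The resulting index $\rho_*$ is the reciprocal of the exact gain margin over all sampling periods and blackout bounds. When $\rho_*<1$, it also gives the worst-case decay rate for long blackouts. Theorem~\ref{root} shows that a scalar loop $G$ of order $n$ satisfies
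\[
\|G\|_\infty\le\rho_*\le K\sqrt n\,\|G\|_\infty
\]
with an absolute constant $K$, and Section~\ref{example} shows that $\sqrt n$ is optimal. Thus an $H_\infty$ norm of order $n^{-1/2}$ suffices for stability, where the peak-norm test can require order $n^{-1}$. Corollary~\ref{cor} gives the convergence threshold for a class of distributed observers of arbitrary order that contains the observer of \cite{AT}.

Several tools are borrowed. The relation between $p$-variation, jump counting and interpolation goes back to \cite{BeP,PX}, and the decomposition into step functions is of the kind used in \cite{HHK}. Our separation argument resembles the duality between conversion rates and monotone quantities in \cite{Fr}. Random dyadic grids are taken from harmonic analysis \cite{NTV}.

\section{Problem Formulation}

\subsection{Model Description}

The vector $y_e$ belongs to a Euclidean space $Y_e$, and $Y=Y_1\times\dots\times Y_r$ carries the norm $|y|=\max_e|y_e|$. An output that is sent to several neighbors appears once for each link. No structure is imposed on $A$, $B$, $C$, so the interconnection graph is arbitrary. Let
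\[
g(t)=C\ex^{At}B,\qquad H(t)=\int_0^tg(s)\,ds,\qquad t\ge0,
\]
both extended by zero to $t<0$. The letter $G$ denotes the transfer matrix and also the operator $z\mapsto g*z$. The blocks from link $f$ to link $e$ are $g_{ef}$ and $G_{ef}$. We write $\|G\|_\infty$ for the $H_\infty$ norm and $\spr$ for the spectral radius.

Samples are taken at multiples of a period $t_s>0$. Packets may be delayed, lost or overtaken, independently on each link, and the receiver holds the one with the largest sequence number. A \emph{communication process} is therefore a family of nondecreasing right-continuous functions $\sigma_e:[0,\infty)\to t_s\mathbb Z$. It is \emph{periodic} if the functions $t-\sigma_e(t)$ have a common period.

\subsection{Problem Statement and Assumptions}

\begin{assumption}\label{hurwitz}
The matrix $A$ is Hurwitz.
\end{assumption}

\begin{assumption}\label{blackout}
There is $h>0$ such that $t-h\le\sigma_e(t)\le t$ for all $e$ and all $t\ge0$.
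\end{assumption}

Assumption~\ref{hurwitz} is in force throughout. It says that the agents are input-to-state stable with respect to the received data. Assumption~\ref{blackout} is, apart from start-up, the blackout condition of \cite{AT}. A process that satisfies it is called \emph{$h$-admissible}.

The initial condition is a continuous function $x$ on $[-h,0]$. The solution exists and is unique, since each sample depends only on earlier ones. Define
\[
\chi(h)=\sup\ \limsup_{t\to\infty}\frac1t\ln|x(t)|,
\]
where the supremum is over all sampling periods, $h$-admissible processes and initial conditions. Our objective is to determine when $\chi(h)$ remains negative for all $h$, and how it behaves as $h\to\infty$.

\section{An Exact Small-Gain Condition}

A \emph{signal} is a piecewise continuous function $z:\mathbb R\to Y$ that vanishes for $t<0$ and tends to zero as $t\to\infty$. Given finite times $0\le s_{e1}\le\dots\le s_{eN}$ and $0\le d_{e1}\le\dots\le d_{e,N+1}$ on each link, define the \emph{sampling map} $\Sa$ and the \emph{hold map} $\Ho$ of size $N$ by
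\[
(\Sa z)_{ej}=z_e(s_{ej}),\qquad (\Ho\xi)_e=\sum_{j=1}^N\xi_{ej}\one_{[d_{ej},d_{e,j+1})},\qquad \xi\in Y^N.
\]
Signals of the form $\Ho\xi$ are \emph{$N$-step signals}, and $\Delta=\Ho\Sa$ is a \emph{resampler} of size $N$. Hold intervals may be empty, and no relation is imposed between the $s_{ej}$ and the $d_{ej}$. A \emph{chain of depth} $k\ge1$ is an operator
\[
T=G\Delta_{k-1}G\cdots\Delta_1G
\]
with resamplers $\Delta_i$ of any size. Chains map step signals to continuous signals.

The largest average of $N$ nonoverlapping increments of $z$ is
\[
q_N(z)=\max_e\ \sup_{a_1\le b_1\le\dots\le a_N\le b_N}\ \frac1N\sum_{j=1}^N|z_e(b_j)-z_e(a_j)|.
\]
This is a norm. It is nonincreasing in $N$, as one sees by dropping the smallest increment. Moreover, $\sup|z|\le q_1(z)$ and $q_1(z)/N\le q_N(z)\le2\sup|z|$. With $L=\max_e\sum_f\int_0^\infty\|g_{ef}\|\,dt$, we have
\begin{equation}\label{contract}
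q_N(\Delta z)\le q_N(z),\qquad q_N(Gz)\le Lq_N(z).
\end{equation}
The first inequality holds link by link, because $(\Delta z)_e$ runs in order through values of $z_e$, including the limits at $\pm\infty$. The second is the triangle inequality.

For $1\le p\le\infty$, the \emph{weak $p$-variation} and the associated gains are
\[
[z]_p=\sup_NN^{1/p}q_N(z),\qquad
\gamma_p(T)=\sup_{u\ne0\text{ step}}\frac{[Tu]_p}{[u]_p},\qquad
\rho_p(G)=\inf_k\Big(\sup_{T\text{ of depth }k}\gamma_p(T)\Big)^{1/k}.
\]
Thus $[z]_1$ is the total variation and $[z]_\infty$ is the peak-to-peak amplitude. By \eqref{contract}, the last supremum is at most $L^k$ and is submultiplicative in $k$, so the infimum is also a limit.

Different parts of a network may need different values of $p$. Call a subspace $Y_1'\times\dots\times Y_r'$, with $Y_e'\subseteq Y_e$, \emph{invariant} if every $g(t)$ maps it into itself. Call $G$ \emph{irreducible} if the only such subspaces are $0$ and $Y$. Take a maximal nested sequence of invariant subspaces, and orthogonal complements on each link. Then $G$ becomes block upper triangular with irreducible diagonal blocks $G_c$, while resamplers are block diagonal. Set
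\begin{equation}\label{index}
\rho_*=\max_c\ \inf_{1\le p\le\infty}\rho_p(G_c).
\end{equation}
For a single scalar loop, this is $\inf_p\rho_p(G)$. The diagonal blocks of a chain for $G$ are chains for the $G_c$. Estimating link by link therefore gives, for every $p$,
\begin{equation}\label{onestep}
\rho_*\le\rho_p(G)\le\spr\big[\gamma_p(G_{ef})\big]\le\spr\Big[\int_0^\infty\|g_{ef}\|\,dt\Big].
\end{equation}
The classical small-gain test requires the last quantity to be less than one.

It is enough to estimate gains on bounded step signals. Let
\[
\Gamma_T(N,M)=\sup\{q_M(Tu):\ u\text{ is $N$-step},\ \sup|u|\le1\}.
\]
Such a $u$ has total variation at most $2N$, so \eqref{contract} gives, for depth $k$,
\begin{equation}\label{trivial}
\Gamma_T(N,M)\le2L^k\min\{1,N/M\}.
\end{equation}
The following lemma, like the two later ones, is proved in the Appendix.

\begin{lemma}\label{dyadic}
If $\Gamma_T(N,M)\le\Phi(N/M)$ for all $N,M$, then $\gamma_p(T)\le16\sum_{l\in\mathbb Z}2^{-l/p}\Phi(2^l)$.
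\end{lemma}

\begin{theorem}\label{main}
Consider the network \eqref{model} under Assumption~\ref{hurwitz}.
\begin{itemize}
\item[i)] If $\rho_*<\lambda<1$, there is $h_0>0$ such that $\chi(h)\le(\ln\lambda)/(h+h_0)$ for all $h>0$.
\item[ii)] If $0<\lambda<\rho_*$, then for every sufficiently small $t_s$ and all sufficiently large $h$ there are a periodic $h$-admissible process and a solution with $\limsup_{t\to\infty}t^{-1}\ln|x(t)|\ge(\ln\lambda)/h$.
\end{itemize}
Consequently, there is $c_0>0$ with $\chi(h)\le-c_0/(1+h)$ for all $h$ if and only if $\rho_*<1$, and in that case
\[
\lim_{h\to\infty}h\chi(h)=\ln\rho_*.
\]
If $\rho_*>1$, some periodic process makes the network exponentially unstable.
\end{theorem}

\begin{proof}
The final assertions follow from i) and ii) by letting $\lambda$ tend to $\rho_*$. Below, $K$ denotes constants that may change from line to line.

\emph{Proof of i).} Choose $a>0$ with $A+aI$ Hurwitz, and $L_a\ge2$ with $\sum_f\int_0^\infty\|g_{ef}(t)\|\ex^{at}dt\le L_a$ for all $e$. Put
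\[
h_0=\frac1a\ln\frac{L_a}\lambda,\qquad b=\frac{\ln(1/\lambda)}{h+h_0}<a.
\]
Fix an $h$-admissible process. Let $(\Delta_\sigma z)_e(t)=z_e(\sigma_e(t))$ for $t\ge0$, and let it be zero for $t<0$.

Consider one block $G_c$ and choose $p$ with $\rho_p(G_c)<\lambda$. Let $u$ be a $1$-step signal with $\sup|u|\le1$ that is supported in $[t_0,t_0+h]$, and let $u_k=(\Delta_\sigma G_c)^ku$. These functions vanish before $t_0$, and
\begin{equation}\label{two}
|u_k(t)|\le K\lambda^k,\qquad |u_k(t)|\le(L_a\ex^{ah})^k\ex^{-a(t-t_0-h)}.
\end{equation}
For the first bound, note that only finitely many samples are used on a bounded time interval. By causality, $u_k$ coincides there, for $k\ge1$, with $\Delta Tu$ for a resampler $\Delta$ and a chain $T$ of depth $k$. Now use $[u]_p\le2$ and \eqref{contract}. The second bound follows by induction from $\sigma_e(t)\ge t-h$.

For $t\ge t_0+h$, put $m=\lfloor(t-t_0-h)/(h+h_0)\rfloor$. The second bound in \eqref{two} gives
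\[
\sum_{k\le m}|u_k(t)|\le2(L_a\ex^{-ah_0})^m=2\lambda^m,
\]
and the first gives $\sum_{k>m}|u_k(t)|\le K\lambda^m$. For $t<t_0+h$, use the first bound alone. Hence
\begin{equation}\label{green}
\sum_{k\ge0}|u_k(t)|\le K\ex^{-b(t-t_0)},\qquad t\ge t_0.
\end{equation}
The sum $\sum_ku_k$ solves $w=u+\Delta_\sigma G_cw$.

Now let $0<b'<b$, and let $\phi(t)=O(\ex^{-b't})$ on $[-h,\infty)$. The function $\Delta_\sigma\phi$ is the sum over $j$ of $1$-step signals bounded by $|\phi(jt_s)|$ and supported in $[jt_s,jt_s+h]$. By \eqref{green} and superposition, the unique solution of
\begin{equation}\label{forced}
w=\Delta_\sigma(\phi+G_cw)
\end{equation}
satisfies $|w(t)|\le K\sum_{-h\le jt_s\le t}\ex^{-b'jt_s}\ex^{-b(t-jt_s)}=O(\ex^{-b't})$.

For the whole network, $w=\Delta_\sigma(y^0+Gw)$, where $y^0=Cx$ on $[-h,0]$ and $y^0(t)=C\ex^{At}x(0)$ afterwards. Each block of $w$ satisfies \eqref{forced}, with $\phi$ formed from $y^0$ and the filtered later blocks. Starting from the last block, we obtain $w=O(\ex^{-b't})$, and then $x=O(\ex^{-b't})$. Letting $b'\to b$ proves i).

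\emph{Proof of ii).} The central step is that the failure of all the tests yields a finite pattern that reproduces itself with amplification.

\begin{lemma}\label{cycle}
Let $G$ be irreducible with $\inf_p\rho_p(G)>1$. Then there are sampling maps $\Sa_1,\dots,\Sa_k$ and hold maps $\Ho_1,\dots,\Ho_k$, all of one size $N$, such that the matrices $X_i=\Sa_iG\Ho_i$ satisfy $\spr(X_k\cdots X_1)>1$.
\end{lemma}

Choose $\mu\in(\lambda,\rho_*)$ and apply Lemma~\ref{cycle} to $G_c/\mu$, where $c$ attains the maximum in \eqref{index}. Form the $X_i$ with the same times and the full operator $G$. They are block triangular, so
\begin{equation}\label{amplify}
\spr(X_k\cdots X_1)>\mu^k.
\end{equation}
The entries of $X_i$ depend continuously on the times, because $H$ is continuous. For any sufficiently small $t_s$, we may therefore assume that the times $s^i_{ej}$, $d^i_{ej}$ of $\Sa_i$, $\Ho_i$ are positive multiples of $t_s$ and strictly increasing in $j$. Let $\bar d$ be the largest of them, and extend the index $i$ periodically.

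Divide time into frames $[iP,(i+1)P)$, where $P>\bar d$ is a multiple of $t_s$. For frame $i$, link $e$ takes the $N+1$ samples at
\[
iP+s^i_{e1},\ \dots,\ iP+s^i_{eN},\ (i+1)P.
\]
The $N+1$ samples for frame $i-1$ arrive, in order, at $iP+d^i_{e1},\dots,iP+d^i_{e,N+1}$. This process is periodic and $(P+\bar d)$-admissible.

Let $x_i=x(iP)$ and $\eta_i=y((i-1)P)$, and let $\xi_i\in Y^N$ contain the first $N$ samples for frame $i-1$. During frame $i$, link $e$ delivers first the constant $\eta_{ie}$, then the shifted signal $(\Ho_i\xi_i)_e$, and then the constant $(Cx_i)_e$. Hence
\[
x_{i+1}=-A^{-1}BCx_i+E_{i,P}(x_i,\eta_i,\xi_i),\qquad
\eta_{i+1}=Cx_i,\qquad
\xi_{i+1}=X_i\xi_i+F_i(x_i,\eta_i),
\]
where the linear maps $F_i$ do not depend on $P$, and the linear maps $E_{i,P}$ tend to zero as $P\to\infty$. The limiting recursion is block triangular, with $X_i$ as a diagonal block. By \eqref{amplify}, for all large $P$ the transition matrix over $k$ frames has an eigenvalue of modulus greater than $\mu^k$.

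Start the recursion from the real or the imaginary part of a corresponding eigenvector. For one of these choices, the resulting trajectory has exponent at least $(\ln\mu)/P$. It satisfies \eqref{model} for $t\ge P$, so a shift by sufficiently many periods makes it a solution with a continuous initial function. Finally, take the largest allowed $P$ with $P+\bar d\le h$. Since $P/h\to1$ and $\mu>\lambda$, we have $(\ln\mu)/P\ge(\ln\lambda)/h$ for large $h$.
\end{proof}

\begin{remark}
Replacing $B$ by $\kappa B$, $\kappa>0$, multiplies $\rho_*$ by $\kappa$. Hence $1/\rho_*$ is the exact gain margin, and in particular \eqref{index} does not depend on the triangular form chosen. At $\rho_*=1$, the theorem rules out a decay rate of order $1/h$, but it does not decide whether slower convergence holds. Like a joint spectral radius, $\rho_*$ is defined by a limit, and we claim no finite algorithm for it.
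\end{remark}

\section{A Frequency-Domain Bound}

The next result shows how much is gained with $p=2$ and depth one. Let $\nu(G)$ be the sum of the Hankel singular values of $G$.

\begin{theorem}\label{root}
There is an absolute constant $K$ such that every stable, strictly proper scalar transfer function $G$ of order $n$ satisfies
\[
\|G\|_\infty\le\rho_*\le\gamma_2(G)\le K\sqrt{\nu(G)\,\|G\|_\infty}\le K\sqrt n\,\|G\|_\infty.
\]
If a network has scalar links and every $G_{ef}$ has order at most $n$, then $\rho_*\le K\sqrt n\,\spr\big[\|G_{ef}\|_\infty\big]$.
\end{theorem}

\begin{proof}
For the lower bound, fix $\omega>0$ and $k$. Let $z$ consist of $N$ periods of $\sin\omega t$. Then $q_M(z)\le\min\{2,4N/M\}$, so $[z]_p\le4N^{1/p}$. For large $N$, the steady-state response gives $q_N(G^kz)\ge|G(\mathrm i\omega)|^k$. If $\Delta$ is a fine sample-and-hold on a long interval, then $(G\Delta)^kz$ approximates $G^kz$ uniformly, while $[\Delta z]_p\le[z]_p$. The supremum of $\gamma_p(T)$ over depth $k$ is therefore at least $|G(\mathrm i\omega)|^k/4$. Hence $\rho_p(G)\ge\|G\|_\infty$ for all $p$.

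For the upper bound, normalize $\|G\|_\infty=1$ and take a minimal balanced realization. Its two Gramians equal the diagonal matrix $\Sigma>0$ of Hankel singular values, each of which is at most $\|G\|_\infty$ \cite{Gl}. Thus $\nu(G)\le n$. Adding the two Lyapunov equations gives
\[
(A+A^\top)\Sigma+\Sigma(A+A^\top)=-BB^\top-C^\top C.
\]
It follows that $A+A^\top\le0$, as in \cite{PS}. Consequently
\[
g^*(t)=|C\ex^{At/2}|\,|\ex^{At/2}B|
\]
is a nonincreasing majorant of $|g|$. By the Cauchy--Schwarz inequality, $1\le\int_0^\infty g^*\le\Lambda:=2\nu(G)$.

\begin{lemma}\label{bilinear}
Suppose that $\|G\|_\infty\le1$, and that $|g|$ has a nonincreasing majorant $g^*$ on $[0,\infty)$ with integral at most $\Lambda$. Let $\alpha$, $\beta$ be signed measures supported on at most $N$ and $M$ points, with $|\alpha(J)|,|\beta(J)|\le1$ for every interval $J$. If $N\ge M\ge1$, then
\[
\Big|\iint H(t-s)\,d\alpha(s)\,d\beta(t)\Big|\le KN\ln\Big(2+\frac{\Lambda M}N\Big)
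\]
with an absolute constant $K$.
\end{lemma}

Reversing time interchanges $\alpha$ and $\beta$, which covers $N<M$. If $u$ is $N$-step with $\sup|u|\le1$, then $Gu=H*du$, and $du$ has at most $2N$ atoms. A sum of $M$ absolute increments of $Gu$ is its integral against a measure $\sum_j\pm(\delta_{b_j}-\delta_{a_j})$. Both measures give every interval a mass of modulus at most $2$. Lemma~\ref{bilinear} and \eqref{trivial} therefore yield $\Gamma_G(N,M)\le\Phi(N/M)$, with
\[
2^{-l/2}\Phi(2^l)=K\min\big\{2^{|l|/2}\ln(2+2^{-|l|}\Lambda),\ 2^{-|l|/2}\Lambda\big\}.
\]
Use the first term when $2^{|l|}\le\Lambda$ and the second otherwise. The sum over $l$ is at most an absolute constant times $\sqrt\Lambda$, and Lemma~\ref{dyadic} gives the bound on $\gamma_2(G)$. The remaining statements follow from \eqref{onestep}.
\end{proof}

\section{Distributed Output Regulation}

In \cite{AT}, heterogeneous linear agents are driven by an exosystem $\dot\upsilon=S\upsilon$ whose eigenvalues lie on the imaginary axis. Each agent applies an observer-based regulator that uses an estimate $\hat\upsilon_i$ of $\upsilon$. We keep those regulators and the leaders' observers, together with their hypotheses of stabilizability, detectability and solvability of the regulator equations. Two consequences are needed. The leaders' estimation errors obey stable autonomous linear equations, and each regulated error is the output of a stable linear system driven by $\hat\upsilon_i-\upsilon$.

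For follower $i$, consider a distributed observer of arbitrary order,
\begin{equation}\label{observer}
\dot\zeta_i=(A_i^o\otimes I+I\otimes S)\zeta_i+\sum_jb_{ij}\otimes\ex^{S(t-\sigma_{ij}(t))}\hat\upsilon_j(\sigma_{ij}(t)),\qquad
\hat\upsilon_i=(c_i\otimes I)\zeta_i.
\end{equation}
The sum is over the in-neighbors of $i$. The matrix $A_i^o$ is Hurwitz, and the scalar filters $c_i(sI-A_i^o)^{-1}b_{ij}$ have static gains that sum to one over $j$. As in \cite{AT}, the predictor uses time stamps from a common clock. Let $\rho_*$ be the index of the network of these filters, with one scalar link for each edge between followers.

\begin{corollary}\label{cor}
In this setting, if $\rho_*<1$, all estimation errors and regulated errors decay exponentially under every process satisfying Assumption~\ref{blackout}. If $\rho_*>1$, there are a sampling period, a periodic process and an initial condition for which the estimation errors are unbounded.
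\end{corollary}

\begin{proof}
Put $\bar\zeta_i=(I\otimes\ex^{-St})\zeta_i+\big((A_i^o)^{-1}\sum_jb_{ij}\big)\otimes\upsilon(0)$ and $\bar\upsilon_i=\ex^{-St}(\hat\upsilon_i-\upsilon)$. Then
\[
\dot{\bar\zeta}_i=(A_i^o\otimes I)\bar\zeta_i+\sum_jb_{ij}\otimes\bar\upsilon_j(\sigma_{ij}(t)),\qquad \bar\upsilon_i=(c_i\otimes I)\bar\zeta_i.
\]
Each exosystem coordinate obeys \eqref{model}, with an additional input from the leaders. This input decays exponentially, since $\ex^{\pm St}$ grows at most polynomially. It adds an exponentially decaying term to $y^0$ in the proof of Theorem~\ref{main}, which gives the first claim. For the second, initialize the leaders' observers exactly and apply part ii) with $\lambda>1$.
\end{proof}

\begin{remark}
If the links are scalar and all $g_{ef}\ge0$, then $\rho_*=\spr G(0)$. The upper bound is \eqref{onestep}. For the lower bound, let $\Delta$ sample at time $d$ and hold on $[0,d)$. Then $\Delta G_c$ maps $v\one_{[0,d)}$ to $H_c(d)v\one_{[0,d)}$, so $\rho_p(G_c)\ge\spr H_c(d)\to\spr G_c(0)$. The observer of \cite{AT} is of this type, with $A_i^o=-\sum_ja_{ij}$, $b_{ij}=a_{ij}\ge0$ and $c_i=1$. For it, $\rho_*$ equals the spectral radius of the gain matrix used in that paper.
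\end{remark}

\section{An Example}\label{example}

Let $n$ be even, and consider a parallel connection of widely separated lags,
\[
G(s)=\sum_{j=1}^n(-1)^{j+1}\frac{a_j}{s+a_j},\qquad a_j=\Omega^{-2j},\qquad \Omega\to\infty.
\]
At any frequency $\omega>0$, at most one ratio $a_j/\omega$ lies in $(1/\Omega,\Omega)$. Hence $G(\mathrm i\omega)$ is within $n/\Omega$ of one of the numbers $0$, $1$, $a_j/(\mathrm i\omega+a_j)$, $\mathrm i\omega/(\mathrm i\omega+a_j)$. This gives $\|G\|_\infty\le1+o(1)$. At the times $t_j=\Omega^{2j+1}$, $0\le j\le n$, the step response $H(t_j)$ tends to $1$ for odd $j$ and to $0$ for even $j$. Thus $\int|g|\ge n-o(1)$.

Let $u=\one_{[0,t_n)}$. For $j=0,\dots,n-1$, let $\Delta_1$ hold the sample taken at $t_j$ on the interval $[t_n-t_{n-j},\,t_n-t_{n-j-1})$. Then
\[
\mu:=(G\Delta_1Gu)(t_n)=\sum_{j=0}^{n-1}H(t_j)\big(H(t_{n-j})-H(t_{n-j-1})\big)\longrightarrow\frac n2.
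\]
The first pass turns one step into $n$ swings, and the second turns these swings into one large peak. If $\Delta_2$ samples at $t_n$ and holds on $[0,t_n)$, then $\Delta_2G\Delta_1Gu=\mu u$. Therefore $\rho_p(G)\ge\sqrt\mu$ for all $p$. With Theorem~\ref{root}, we obtain
\[
\sqrt{n/2}-o(1)\le\rho_*\le K\sqrt n\,(1+o(1)).
\]
The order $\sqrt n$ in that theorem is therefore optimal. The loop $\kappa G$ tolerates all constant delays for $\kappa$ up to about $1$. Its exact margin under order-preserving communication has order $n^{-1/2}$, whereas the classical small-gain test certifies only gains up to about $1/n$.

\section{Conclusion}

For networks of stable linear agents that discard outdated packets, gains in weak $p$-variation give the exact stability margin over all sampling periods and blackout bounds. Below that margin, they also give the asymptotic worst-case decay rate. For scalar loops of order $n$, the largest loss of margin relative to constant delays has order $\sqrt n$. Convergence at the threshold and the efficient computation of $\rho_*$ remain open.

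\appendix

\section{Proof of Lemma~\ref{dyadic}}

Let $v$ be a step signal and $\varepsilon_j=q_{2^j}(v)$, $j\ge0$. Define $v^j$ on each link as follows. Start from zero, and reset to the current value of $v_e$ whenever the two differ by more than $\varepsilon_j$. After a fixed time beyond the support of $v$, set $v^j=0$.

There are fewer than $2^j$ resets per link, since otherwise $q_{2^j}(v)>\varepsilon_j$. Thus $v^0=0$. Also $\sup|v-v^j|\le\varepsilon_j$, and $v^j=v$ for large $j$ because $\varepsilon_j\to0$. So $v$ is the finite sum of the signals $v^{j+1}-v^j$. Each is a $2^{j+2}$-step signal bounded by $2\varepsilon_j\le2^{1-j/p}[v]_p$. It follows that
\[
2^{i/p}q_{2^i}(Tv)\le2[v]_p\sum_{j\ge0}2^{(i-j)/p}\Phi(2^{j+2-i})\le8[v]_p\sum_{l\in\mathbb Z}2^{-l/p}\Phi(2^l).
\]
Since $q_M$ is nonincreasing, passing from powers of two to all $M$ costs at most a factor $2$. \qed

\section{Proof of Lemma~\ref{cycle}}

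A chain can trade the number of swings of a signal against their amplitude. Steps 1--3 show that any such trade can be applied, up to a fixed loss, to any signal with enough swings. Step 4 finds a combination of trades that increases both quantities.

\emph{Step 1: repetition.} For a chain $T$, an integer $m$ and large $\Theta$, there is a chain $T^\Theta$ of the same depth such that, for any fixed step signals $u_1,\dots,u_m$,
\begin{equation}\label{repeat}
\sup\Big|T^\Theta\sum_{j=1}^mu_j(\cdot-j\Theta)-\sum_{j=1}^m(Tu_j)(\cdot-j\Theta)\Big|\to0\qquad\text{as }\Theta\to\infty.
\end{equation}
To construct it, replace each resampler by the concatenation of its $m$ translates by $j\Theta$. Between the hold intervals of translates $j$ and $j+1$, hold the sample taken at $(j+\frac12)\Theta$. The analogue of \eqref{repeat} holds for one resampler, because signals tend to zero. Since $G$ commutes with translations and is bounded in the supremum norm, \eqref{repeat} follows by induction.

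\emph{Step 2: changing direction.} Consider the linear maps $W:Y_e\to Y_f$ of the form
\begin{equation}\label{W}
Wv=\big(T_W(v\one_{[0,\delta)})\big)_f(\tau),
\end{equation}
where $T_W$ is a chain and $\delta,\tau>0$. Fix $0\ne v\in Y_e$. Let $U_f$ be the span of all the vectors $Wv\in Y_f$, and let $U=U_1\times\dots\times U_r$.

Holding the sample $Wv$ on $[0,\delta')$ and applying $G$ shows that $(H(t+\delta')-H(t))Wv\in U$. Dividing by $\delta'$ and letting $\delta'\to0$ shows that $U$ is invariant. In the same way, $g(t)v\in U$ for all $t$. If $U=0$, the line spanned by $v$ is invariant, so it equals $Y$ and $g=0$. This contradicts $\rho_p(G)>1$. Hence $U=Y$.

For each $e,f$, choose a finite family $\mathcal W_{ef}$ of maps \eqref{W} that spans all of them. For each unit vector $v\in Y_e$, the map $(c_W)\mapsto\sum_{W\in\mathcal W_{ef}}c_WWv$ is onto $Y_f$. By compactness of the unit spheres, there is $K_0$ such that every $y\in Y_f$ with $|y|\le1$ has such a representation with $|c_W|\le K_0$. Enlarge $K_0$ so that it also bounds the cardinalities of the $\mathcal W_{ef}$.

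\emph{Step 3: applying a trade.} Put $c=1/(18rK_0^2)$. Let $T$ be a chain, let $u$ be an $N$-step signal with $\sup|u|\le1$, and let $m,M\ge1$. We claim that for every continuous signal $z$ there are a resampler $\Delta$ and a chain $T'$ with
\begin{equation}\label{trade}
q_{mM}(T'\Delta z)\ge c\,q_M(Tu)\,q_{2mN}(z),
\end{equation}
where the size of $\Delta$ and the depth of $T'$ are bounded independently of $z$.

We may assume that the right side is positive. Put $J=2mN$ and normalize $q_J(z)=3$. Some link component $u_f$ of $u$ satisfies $q_M(Tu_f)\ge q_M(Tu)/r$. Apply Step 1 to $m$ copies of $u_f$. This gives a chain $T_1$, a hold map $\Ho$ that uses only link $f$, and $y_1,\dots,y_J\in Y_f$ with $|y_j|\le1$, such that the seminorm $F(\xi)=q_{mM}(T_1\Ho\xi)$ on $Y_f^J$ satisfies
\[
F(y_1,\dots,y_J)\ge q_M(Tu)/(2r).
\]

Some $z_e$ has $J$ nonoverlapping increments whose norms sum to at least $2J$. By continuity, an interval with an increment of norm $\ell$ contains $\lfloor\ell\rfloor$ nonoverlapping increments of norm one: take successive first exits from unit balls. We thus obtain unit vectors
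\[
v_j=z_e(b_j)-z_e(a_j),\qquad 0\le a_1\le b_1\le\dots\le a_J\le b_J.
\]
Write $y_j=\sum_Wc_{Wj}Wv_j$ as in Step 2. A convex function on a cube is largest at a vertex. Hence there are $W\in\mathcal W_{ef}$ and signs $\epsilon_j$ with
\[
F(\epsilon_1Wv_1,\dots,\epsilon_JWv_J)\ge q_M(Tu)/(2rK_0^2).
\]

Let $T_W,\delta,\tau$ be as in \eqref{W}, and define two resamplers that use only link $e$. On $[j\Theta,j\Theta+\delta)$, the resampler $\Delta^+$ holds the sample at $b_j$ if $\epsilon_j=1$, and the sample at $a_j$ otherwise. The resampler $\Delta^-$ makes the opposite choice. Between this interval and the next, both hold the sample at $b_j$. Both preserve order, and
\[
\Delta^+z-\Delta^-z=\sum_j\epsilon_jv_j\one_{[j\Theta,j\Theta+\delta)}.
\]
Let $\Sa$ sample link $f$ at the times $j\Theta+\tau$. By \eqref{repeat} with $J$ copies, $\Sa T_W^\Theta(\Delta^+z-\Delta^-z)\to(\epsilon_jWv_j)_j$. By the triangle inequality, for large $\Theta$ one of the two resamplers, say $\Delta$, satisfies
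\[
F(\Sa T_W^\Theta\Delta z)\ge q_M(Tu)/(6rK_0^2).
\]
This is \eqref{trade} with $T'=T_1(\Ho\Sa)T_W^\Theta$. The size of $\Delta$ is at most $2J$, and $T_W$ belongs to a fixed finite family, so the claim holds.

\emph{Step 4: combining trades.} Let $\mathcal P\subset\mathbb R^2$ consist of the points
\[
\Big(\ln\big(c\,q_M(Tu)\big),\ \ln\frac M{2N}\Big)
\]
for all $T,u,N,M$ as in Step 3 with $Tu\ne0$. We show that its convex hull meets the open positive quadrant.

Otherwise, separation gives $\theta_1,\theta_2\ge0$, not both zero, such that
\[
\theta_1\ln\big(c\,q_M(Tu)\big)+\theta_2\ln\frac M{2N}\le0
\]
throughout $\mathcal P$. Letting $M\to\infty$ and using $q_M\ge q_1/M$ shows that $\theta_2\le\theta_1$. With $\theta=\theta_2/\theta_1\in[0,1]$, we obtain $\Gamma_T(N,M)\le(2/c)(N/M)^\theta$ for all chains, whatever their depth.

Fix $\varepsilon\in(0,1)$. Take the geometric mean of this bound and \eqref{trivial} with weights $1-\varepsilon$ and $\varepsilon$, and put $1/p=(1-\varepsilon)\theta+\varepsilon/2$. The resulting bound $\Phi$ for depth $k$ satisfies
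\[
2^{-l/p}\Phi(2^l)\le KL^{k\varepsilon}2^{-\varepsilon|l|/2},
\]
with $K$ independent of $k$ and $l$. Lemma~\ref{dyadic} gives $\rho_p(G)\le L^\varepsilon$. Letting $\varepsilon\to0$ contradicts $\inf_p\rho_p(G)>1$.

Choosing rational convex weights, we find a finite list $(T_i,u_i,N_i,M_i)$, possibly with repetitions, such that
\[
\mu:=\prod_ic\,q_{M_i}(T_iu_i)>1,\qquad \prod_iM_i>N_0:=\prod_i2N_i.
\]
Apply \eqref{trade} successively with $m_i=\prod_{j<i}M_j\prod_{j>i}2N_j$, and use the monotonicity of $q_N$. For each continuous signal $z$, this yields a resampler $\Delta$ and a chain $T'$ with
\begin{equation}\label{grow}
q_{N_0}(T'\Delta z)\ge\mu\,q_{N_0}(z).
\end{equation}
Again, the size of $\Delta$ and the depth of $T'$ are bounded independently of $z$.

\emph{Step 5: a periodic pattern.} Iterate \eqref{grow} from a nonzero continuous signal $z_0$, writing $z_j=T_j'\Ho_j\Sa_jz_{j-1}$. By adding samples that are held on empty intervals, give all the $\Ho_j\Sa_j$ one size. The vectors $\xi_j=\Sa_jz_{j-1}$ satisfy
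\[
\xi_{j+1}=Z_j\xi_j,\qquad Z_j=\Sa_{j+1}T_j'\Ho_j.
\]
Since the depths are bounded, the matrices $Z_j$ form a bounded set, and $\mu^jq_{N_0}(z_0)\le2\sup|z_j|\le K|\xi_j|$. The joint spectral radius of this set is therefore at least $\mu$.

By the Berger--Wang theorem \cite{BW}, the joint spectral radius of a bounded set of matrices equals the supremum of $\spr(\Pi)^{1/l}$ over all $l$ and all products $\Pi$ of $l$ of its members. So some product of the $Z_j$ has spectral radius greater than one. Expanding the chains writes it as a product of matrices $\Sa G\Ho$. Padding these to one size, as above, does not change the nonzero eigenvalues. \qed

\section{Proof of Lemma~\ref{bilinear}}

We write $\lesssim$ for an inequality up to an absolute constant. A subscript $I$ denotes the restriction of a measure to an interval $I$, and $\bar\alpha(t)=\alpha((-\infty,t])$. Note that $H*\alpha=g*\bar\alpha$ and $|\bar\alpha_I|,|\bar\beta_I|\le1$.

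\emph{Step 1: estimates at one scale.} Let $\vartheta$ be a smooth even probability density supported in $[-1,1]$. Put
\[
\vartheta_j(t)=2^{-j}\vartheta(2^{-j}t),\qquad \psi_j=\vartheta_j-\vartheta_{j+1},\qquad \varphi_j=\vartheta_j+\vartheta_{j+1}.
\]
Using the $L_2$ pairing, define
\[
Q_j(\alpha,\beta)=\langle g*\vartheta_j*\bar\alpha,\ \vartheta_j*\beta\rangle,\qquad
D_j(\alpha,\beta)=(Q_j-Q_{j+1})(\alpha,\beta)=\langle g*\psi_j*\bar\alpha,\ \varphi_j*\beta\rangle.
\]
Since $H$ is continuous, $Q_j(\alpha,\beta)$ tends to the integral in the lemma as $j\to-\infty$.

Let $I$ have length at most $2^j$. Then $|\psi_j*\bar\alpha_I|\le2$ and $|\varphi_j*\beta_I|=|\varphi_j'*\bar\beta_I|\lesssim2^{-j}$. Each function vanishes at distance greater than $2^{j+1}$ from the convex hull of the corresponding atoms. For the first, this uses $\int\psi_j=0$. Three estimates follow.
\begin{itemize}
\item[(a)] Let $\alpha'$ be a sum of $k$ restrictions of $\alpha$ to subintervals of distinct cells of a grid of mesh $2^j$, and let $\beta'$ be a sum of $k'$ such restrictions of $\beta$. Then $|D_j(\alpha',\beta')|\lesssim\sqrt{kk'}$. Indeed, bounded overlap gives $L_2$ norms $\lesssim\sqrt{k2^j}$ and $\lesssim\sqrt{k'2^{-j}}$, and $\|G\|_\infty\le1$.
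\item[(b)] If $t$ is at distance $d\ge2^{j+3}$ from the atoms of $\alpha_I$, then $|D_j(\alpha_I,\delta_t)|\lesssim2^jg^*(d/2)$. Indeed, this quantity is $|g*(\varphi_j*\psi_j*\bar\alpha_I)|(t)$, and the function in parentheses is bounded by $4$ and supported within $2^{j+2}$ of the hull of the atoms. By reflection, the same estimate holds for $D_j(\delta_t,\beta_I)$, with $d$ the distance to the atoms of $\beta_I$.
\item[(c)] $|Q_j(\alpha_I,\beta_I)|\lesssim1$. To see this, let $\tilde I$ be the $2^j$-neighborhood of $I$. The function $\vartheta_j*\beta_I$ is supported in $\tilde I$ and has $L_2$ norm $\lesssim2^{-j/2}$. The function $\vartheta_j*\bar\alpha_I$ vanishes to the left of $\tilde I$, and by causality it may be set to zero on the right. Its $L_2$ norm is then $\lesssim2^{j/2}$.
\end{itemize}

\emph{Step 2: isolated and crowded cells.} Fix $j_0<j_1$, with $2^{j_1}$ larger than the diameter of the set of all atoms. The \emph{cells} of scale $j$, $j_0\le j<j_1$, are the intervals $\tau+2^j[k,k+1)$, $k\in\mathbb Z$. The shift $\tau$ will be chosen below.

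Let $E$ be a finite set and $R\ge8$. A cell $I$ that meets $E$ is \emph{isolated} for $(E,R)$ if $\dist(E\cap I,E\setminus I)\ge R|I|$, and \emph{crowded} otherwise. A \emph{gap} is an interval between consecutive points of $E$.

A crowded cell of scale $j$ contains exactly one endpoint of some gap of length $\ell<R2^j$. If $\tau$ is uniform on $[0,2^{j_1})$, the grid of scale $j$ separates these endpoints with probability at most $\min\{1,\ell2^{-j}\}$. Summing over gaps and over $2^j>\ell/R$ shows that the expected number of crowded cells, over all scales, is at most
\begin{equation}\label{count}
2|E|(\log_2R+3).
\end{equation}

For every $\tau$ and every point $t$, we also have
\begin{equation}\label{pack}
\sum_I|I|\,g^*\big(\tfrac12\dist(t,E\cap I)\big)\le8\Lambda/R.
\end{equation}
The sum is over the isolated cells, of all scales, for which a point of $E\setminus I$ equals $t$ or lies between $t$ and $E\cap I$. To prove \eqref{pack}, assign to $I$ the gap adjacent to $E\cap I$ on the side of $t$. This gap has length at least $R|I|$ and lies between $t$ and $E\cap I$. Each gap is assigned to at most one cell per scale. The cells with $\dist(t,E\cap I)\le d$ therefore have total length at most $4d/R$. As $g^*$ is nonincreasing, the sum is at most $(4/R)\int_0^\infty g^*(s/2)\,ds$.

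Now let $E$ consist of the atoms of both measures, and $E'$ of the atoms of $\beta$. Put
\[
R=8+\Lambda M/N,\qquad R'=8+\Lambda.
\]
By \eqref{count}, we can fix $\tau$ so that the total number $Z$ of crowded cells for $(E,R)$ and for $(E',R')$ satisfies
\[
Z\lesssim N\ln R+M\ln R'\le2N\ln R.
\]
The last inequality holds because $x\ln(8+\Lambda/x)$ is increasing in $x$.

\emph{Step 3: summation over scales.} At scale $j$, let $\alpha^j$ be the restriction of $\alpha$ to the cells crowded for $(E,R)$, and let $\beta^j$ be the restriction of $\beta$ to the cells crowded for $(E',R')$. Let $I$ and $I'$ range over the cells of that scale isolated for $(E,R)$ and $(E',R')$, respectively. Then
\[
D_j(\alpha,\beta)=\sum_ID_j(\alpha_I,\beta_I)+\sum_ID_j(\alpha_I,\beta-\beta_I)+D_j(\alpha^j,\beta^j)+\sum_{I'}D_j(\alpha^j,\beta_{I'}).
\]
We sum each of the four terms over $j$.

In the first term, group the cells according to the set $E\cap I$. Any two of these sets are nested or disjoint, so there are at most $2|E|\le4N$ of them. The scales at which a given set arises from an isolated cell are consecutive. Its contribution therefore telescopes, and is $\lesssim1$ by (c). The total is $\lesssim N$.

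In the second term, apply (b) and \eqref{pack} to each atom of $\beta$. The total is $\lesssim M\Lambda/R\le N$. The third term contributes $\lesssim Z$, by (a).

For the fourth term, let $t'$ be the last point of $E'$ to the left of $I'$, or $-\infty$ if there is none. Let $t''$ be the last point of $E'\cap I'$. Split the atoms $s$ of $\alpha^j$ into three groups.
\begin{itemize}
\item Atoms with $s>t''+2^{j+2}$ contribute nothing, by causality.
\item For $s\le t'$, apply (b) and \eqref{pack}, with $(E',R')$, to each atom of $\alpha$. The total is $\lesssim N\Lambda/R'\le N$.
\item By (a), the atoms in $(t',t''+2^{j+2}]$ contribute $\lesssim\sqrt k\le k$, where $k$ is the number of cells of scale $j$ that are crowded for $(E,R)$ and meet this interval. At a fixed scale, the intervals $(t',t'']$ are disjoint and have length at least $2^{j+3}$. Each cell is therefore counted at most twice, and the total is $\lesssim Z$.
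\end{itemize}

Finally, $|Q_{j_1}(\alpha,\beta)|\lesssim1$ by (c). Hence $|Q_{j_0}(\alpha,\beta)|\lesssim N\ln R\lesssim N\ln(2+\Lambda M/N)$, uniformly in $j_0$. Letting $j_0\to-\infty$ completes the proof. \qed

\end{document}
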